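# Separating Balance from Anomaly in Signed Networks without Orthogonality or Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Wang (2022) model a signed network by the sum of a negative squared distance matrix, for the balance structure, and a Gram matrix, for the anomaly effect. To tell the two apart, they require the anomalies to be weak, centered and orthogonal to the balance embedding. We show that the sum alone generically determines both terms, even when every node is anomalous and neither dimension is known. We then determine how accurately a single network separates them. Every compactly supported, nondegenerate distribution of embedding vectors has a rational exponent $\theta$, determined by the quadrics through its support, such that the optimal diameter of an honest confidence set is of order $n^{-\theta/2}$ whenever the model allows a spare dimension. An estimator built from two convex programs attains this rate without knowing $\theta$ or the dimensions. The rate is $n^{-1/2}$ generically, and is otherwise no faster than $n^{-1/4}$. It equals $n^{-1/4}$ in a standard block model with one community free of anomalies. In all these slower cases, knowing the total dimension improves the optimal rate exactly to its square.

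## 1 Introduction

The edges of a signed network record whether a relation is friendly or hostile. Balance theory predicts that the signs are largely explained by a division of the nodes into camps (Heider, 1946; Davis, 1967), and latent space models (Hoff et al., 2002) give this prediction a statistical form; see, for example, Tang and Zhu (2023). Observed networks also contain relations that the camps do not explain, and these exceptions are often the object of study.

Zhang and Wang (2022) model both features. Node $i$ has a balance vector $\beta_i$ and an anomaly vector $\alpha_i$, and the edge between $i$ and $j$ is governed by
$$
m_{ij}=l_{ij}+s_{ij},\qquad l_{ij}=-\|\beta_i-\beta_j\|^2,\qquad s_{ij}=\alpha_i^\top\alpha_j .
$$
They identify $L=(l_{ij})$ and $S=(s_{ij})$ under the constraints $\sum_i\alpha_i=0$ and $\sum_i\beta_i\alpha_i^\top=0$, which they describe as necessary, together with known dimensions and a vanishing relative scale $a_n$ of the anomalies. Their rates are $n^{-1/2}$ for $L$ and $(na_n)^{-1/2}$ for $S$. Such constraints seem unavoidable, since both terms are of low rank and both become Gram matrices after centering. Yet they exclude any correlation between a node's anomaly and its camp. We ask whether the network itself can distinguish balance from anomaly, and how accurately.

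The starting point is that, with $z_i=(\sqrt2\beta_i^\top,\alpha_i^\top)^\top$,
$$
m_{ij}=-\tfrac12\|z_i-z_j\|^2+\tfrac12\left(\|\alpha_i\|^2+\|\alpha_j\|^2\right).\tag{1}
$$
The matrix $M=(m_{ij})$ therefore determines a point cloud, up to a rigid motion, and also the distance from each point to the flat $\{\alpha=0\}$. Separation amounts to locating a flat from these distances. Two flats can be confused only if the cloud lies on their bisector, which is a quadric.

This paper makes three contributions. First, we describe all decompositions of $M$, in all dimensions, and obtain a necessary and sufficient condition for uniqueness. Whenever it holds, centering and orthogonality of the anomalies are testable hypotheses. Second, we find the optimal rate of separation at each embedding distribution. The upper bounds come from an explicit estimator and a confidence set that is valid over the whole model. The lower bound conceals a change of the flat behind an additional balance coordinate that is too weak to detect. Third, we determine which rates occur. With a spare dimension, they are exactly $n^{-1/2}$ and $n^{-\gamma}$ for rational $\gamma\in[0,1/4]$. In the latter cases the rate becomes $n^{-2\gamma}$ once the total dimension is known.

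Existing guarantees for additive matrix decompositions typically rely on sparsity of one term, in entries (Chandrasekaran et al., 2011; Candès et al., 2011) or in nodes (Yan and Levin, 2025). Our mechanism is closer to metric unfolding, where the link between row effects and positions resolves a linear ambiguity (Schönemann, 1970). Chen et al. (2026) develop that idea statistically for pure distance models, and our estimator shares their design of denoising followed by a low dimensional fit. The quadric condition and the flexes below have analogues in rigidity theory (Connelly and Whiteley, 1996; Connelly, 2005), and fractional exponents in semidefinite error bounds go back to Sturm (2000). The use of a modulus of continuity follows Donoho and Liu (1991) and Cai and Low (2004). Taing and Levin (2026) study how a misspecified dimension affects estimated latent positions. To our knowledge, the distance plus Gram decomposition has not previously been analyzed without orthogonality.

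Section 2 sets out the model and the procedures, and Section 3 states the results. Section 4 works out block model examples, and Section 5 discusses limitations. All proofs are in the Appendix.

We close this section with notation. For a matrix, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\max}$ are the spectral, Frobenius, nuclear and maximum entry norms, and $\sigma_k(\cdot)$ is the $k$th largest singular value. Let $J=I_n-\mathbf 1\mathbf 1^\top/n$. For $z\in\mathbb R^K$ and $Z=(z_1,\dots,z_n)^\top$, put $\bar z=(1,z^\top)^\top$ and $\bar Z=(\mathbf 1,Z)$. A symmetric matrix $Q$ of order $K+1$ is indexed by $0,\dots,K$. We write $Q[z]=\bar z^\top Q\bar z$, and $\underline Q$ for $Q$ with row and column $0$ deleted.

## 2 Signed Network Embedding without Orthogonality

### 2.1 Embedding Model

As in Zhang and Wang (2022), the edges $y_{ij}=y_{ji}\in\{-1,0,1\}$, $i<j$, are independent with
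$$
\Pr(y_{ij}\ge t)=f(d_t+m_{ij}),\qquad t=0,1,
$$
where the link $f$ and the intercepts $d_1<d_0$ are known. No diagonal entry is observed. Write $p(t\mid m_{ij})=\Pr(y_{ij}=t)$ and $g(x)=f(d_0+x)+f(d_1+x)-1$, so that $\mathbb E y_{ij}=g(m_{ij})$.

Let $\mathcal L_n$ consist of the matrices $(-\|\beta_i-\beta_j\|^2)$ with $\beta_i$ in a Euclidean space of any dimension, and let $\mathcal S_n$ be the positive semidefinite cone. Every $L\in\mathcal L_n$ satisfies
$$
l_{ii}=0,\qquad v^\top Lv=2\Big\|\sum_i v_i\beta_i\Big\|^2\ge0\quad\text{for }v\perp\mathbf 1.\tag{2}
$$
The parameter space is
$$
\Theta_n(r)=\big\{(L,S)\in\mathcal L_n\times\mathcal S_n:\ \|L+S\|_{\max}\le C,\ \operatorname{rank}(J(L+S)J)\le r\big\},
$$
where $C$ and $r$ are fixed. Both restrictions concern only the sum. Some bound on the dimension is needed, because $(L-c(\mathbf 1\mathbf 1^\top-I_n),\,S+c\mathbf 1\mathbf 1^\top)$ generates the same network as $(L,S)$ for every $c>0$.

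### 2.2 Estimation Formulation

Define the convex set
$$
\mathcal Q_K=\{Q\in\mathbb R^{(K+1)\times(K+1)}:\ Q\succeq0,\ \underline Q\preceq I_K\}.
$$
A configuration $Z$ and a matrix $Q\in\mathcal Q_K$ give a pair $(L(Z,Q),S(Z,Q))\in\mathcal L_n\times\mathcal S_n$ with entries
$$
l_{ij}=-\tfrac12(z_i-z_j)^\top(I_K-\underline Q)(z_i-z_j),\qquad s_{ij}=\bar z_i^\top Q\bar z_j .
$$
By polarization,
$$
l_{ij}+s_{ij}=-\tfrac12\|z_i-z_j\|^2+\tfrac12\left(Q[z_i]+Q[z_j]\right).\tag{3}
$$
This suggests estimating $M$, $Z$ and $Q$ in turn.

**Step 1.** With $\psi'=g$ and $\lambda=c_0\sqrt n$, let $\widetilde M$ minimize
$$
\sum_{i\ne j}\{\psi(m_{ij})-y_{ij}m_{ij}\}+\lambda\|M\|_*
$$
over symmetric $M$ with $\|M\|_{\max}\le C$.

**Step 2.** Let $\widehat K$ be the number of eigenvalues of $J\widetilde MJ$ exceeding $n^{3/4}$. Write the corresponding part of its spectral decomposition as $\widehat Z\widehat Z^\top$, with $\widehat Z\in\mathbb R^{n\times\widehat K}$.

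**Step 3.** Let $\widehat Q$ minimize $\sum_i|Q[\widehat z_i]-\widetilde m_{ii}|$ over $\mathcal Q_{\widehat K}$. Set $\widehat L=L(\widehat Z,\widehat Q)$ and $\widehat S=S(\widehat Z,\widehat Q)$.

Step 1 is a standard convex program (Negahban and Wainwright, 2011; Ma et al., 2020), and it fills in the unobserved diagonal. Step 3 is a semidefinite program whose matrix variable has order $\widehat K+1$.

### 2.3 Confidence Set

For a candidate $M$, let $E(M)$ and $R(M)$ have zero diagonals and off-diagonal entries $y_{ij}-g(m_{ij})$ and $\{y_{ij}-g(m_{ij})\}/g'(m_{ij})$, respectively. Let $H(M)$ have entries $n^{-1}\{1+(JMJ)_{ij}\}^3$. The set $\mathcal C_n$ consists of all $(L,S)\in\Theta_n(r)$ for which $M=L+S$ satisfies
$$
\|E(M)\|\le\tau\sqrt n,\qquad\|R(M)\|\le\tau\sqrt n,\qquad\|H(M)R(M)H(M)\|_F\le\tau.\tag{4}
$$
The last inequality checks the residuals against cubic polynomials of the candidate's own latent positions. It prevents a candidate from concealing a wrong decomposition with a small extra coordinate that is correlated with such polynomials.

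We call a random set *honest at level* $1-\delta$ if it contains the true pair with probability at least $1-\delta$ under every element of $\Theta_n(r)$.

## 3 Theory

Let $(L^*,S^*)$ be generated by $\beta_i^*\in\mathbb R^{K_1}$ and $\alpha_i^*\in\mathbb R^{K_2}$, where $K_1,K_2\ge1$ and $K=K_1+K_2\le r$. Put $M^*=L^*+S^*$. From now on $z_i=(\sqrt2\beta_i^{*\top},\alpha_i^{*\top})^\top$. The true pair is then $(L(Z,Q^*),S(Z,Q^*))$ with $Q^*=\operatorname{diag}(0_{K_1+1},I_{K_2})$.

**Condition A1.** The link $f:\mathbb R\to(0,1)$ is three times continuously differentiable with $f'>0$, and $\|M^*\|_{\max}\le C-1$.

**Condition A2.** There is a probability measure $\mu$ on $\mathbb R^K$ whose support $\mathcal Z$ is compact and lies in no hyperplane. The points $z_1,\dots,z_n$ belong to $\mathcal Z$, and their empirical distribution converges weakly to $\mu$.

Condition A1 covers the logit and probit links. We treat the $z_i$ as fixed, and Condition A2 holds almost surely for independent draws from $\mu$. It excludes an exact affine relation among the coordinates and allows any other dependence between balance and anomaly. Below, constants may depend on $\mu,K_1,K_2,r,C,f,d_0,d_1,c_0,\tau$ and the stated probabilities, but not on $n$.

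Lemma 1 lists all decompositions of $M^*$. It holds for each fixed $n$ and needs neither condition.

**Lemma 1.** *Suppose $z_1,\dots,z_n$ affinely span $\mathbb R^K$. A pair in $\mathcal L_n\times\mathcal S_n$ has sum $M^*$ if and only if it equals $(L(Z,Q),S(Z,Q))$ for some $Q\in\mathcal Q_K$ with $Q[z_i]=Q^*[z_i]$ for all $i$. Different $Q$ give different pairs. In particular, if $n\ge\binom{K+2}2$, the decomposition is unique for Lebesgue almost all embedding vectors.*

To quantify uniqueness, let $\|D\|_{\mathcal Z}=\max_{z\in\mathcal Z}|D[z]|$ and define
$$
\omega(\epsilon)=\max\{\|Q-Q^*\|_F:\ Q\in\mathcal Q_K,\ \|Q-Q^*\|_{\mathcal Z}\le\epsilon\}.
$$
For every $Q\in\mathcal Q_K$, the difference $Q-Q^*$ has the form
$$
D=\begin{pmatrix}D_1&W\\W^\top&-D_2\end{pmatrix},\qquad D_1\succeq0,\quad D_2\succeq0,\tag{5}
$$
with $D_1$ of order $K_1+1$. A *flex* is a nonzero matrix of the form (5) with $D[z]=0$ on $\mathcal Z$.

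**Theorem 1.** *Suppose Condition A2 holds. There is a rational number $\theta\in[0,1]$, called the separation exponent, such that $\omega(\epsilon)\asymp\epsilon^\theta$ for $0<\epsilon\le1$. Moreover:*

*(a) $\theta>0$ if and only if the decomposition of $M^*$ is unique for all large $n$.*

*(b) $\theta=1$ if there is no flex, and $\theta\le1/2$ otherwise.*

*(c) Every number in $\{1\}\cup(\mathbb Q\cap[0,1/2])$ is the exponent of a finite support $\mathcal Z$, for suitable $K_1$ and $K_2$.*

The exponent is easy to find in the usual situations. Call $\mu$ *anchored* if the points $\beta$ with $(\sqrt2\beta,0)\in\mathcal Z$ affinely span $\mathbb R^{K_1}$. This asks that the nodes without anomaly span the balance space, however small their proportion.

**Corollary 1.** *Suppose Condition A2 holds.*

*(a) If no nonzero polynomial of degree at most two vanishes on $\mathcal Z$, then $\theta=1$.*

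*(b) If $\mu$ is anchored, then $\theta\in\{1/2,1\}$.*

*(c) If $\mu$ is anchored, and $\alpha$ has mean zero and is independent of $\beta$, then $\theta=1$.*

*(d) If $\mu$ is anchored, and the balance vectors of all points of $\mathcal Z$ with $\alpha\ne0$ lie in one hyperplane of $\mathbb R^{K_1}$, then $\theta=1/2$.*

Part (a) applies whenever $\mu$ has an absolutely continuous component. Part (c) is the bounded version, with a fixed proportion of anomalous nodes, of the sampling scheme of Zhang and Wang (2022).

We next show that $\theta$ governs the statistical problem. Write
$$
\rho(L,S)=n^{-1}\left(\|L-L^*\|_F+\|S-S^*\|_F\right).
$$

**Theorem 2.** *Suppose Conditions A1 and A2 hold, and $c_0$ is a sufficiently large universal constant. There is a constant $c$ such that, for all large $n$, with probability at least $1-4e^{-n}$,*
$$
\widehat K=K\qquad\text{and}\qquad\rho(\widehat L,\widehat S)\le c\,n^{-\theta/2}.
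$$

When $\theta=1$, each term is thus estimated at the usual rate $n^{-1/2}$ of the sum. For the remaining results, define
$$
\epsilon_n=n^{-1/2}\ \text{ if }r>K,\qquad\epsilon_n=n^{-1}\ \text{ if }r=K.
$$

**Theorem 3.** *Suppose Conditions A1 and A2 hold, and let $\delta\in(0,1)$. There is a $\tau$, depending only on $\delta,C,f,d_0,d_1$, for which $\mathcal C_n$ is honest at level $1-\delta$ for every $n$. Under $M^*$,*
$$
\sup_{(L,S)\in\mathcal C_n}\rho(L,S)=O_p\big(\epsilon_n^\theta+n^{-1/2}\big),
$$
*where the supremum over an empty set is zero.*

**Theorem 4.** *Suppose Conditions A1 and A2 hold, and let $\delta\in(0,1/3)$. There is a constant $c>0$ such that the following hold for all large $n$.*

*(a) With probability at least $1-3\delta$ under $M^*$, any set that is honest at level $1-\delta$ contains two pairs $(L,S)$ and $(L',S')$ with $n^{-1}\|S-S'\|_F\ge c\,\epsilon_n^\theta$.*

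*(b) For any estimator $\check S$, there is $(L,S)\in\Theta_n(r)$ with $\|L+S-M^*\|_{\max}\le\epsilon_n$ under which $n^{-1}\|\check S-S\|_F\ge c\,\epsilon_n^\theta$ with probability at least $1/3$.*

The lower bounds hold at each $\mu$, even for procedures designed with knowledge of $(L^*,S^*)$. The set $\mathcal C_n$ uses no such knowledge. Together, Theorems 3 and 4 give the following orders for the smallest diameter of an honest set, in the metric underlying $\rho$.

| Support | Exponent | $r>K$ | $r=K$ |
|---|---|---|---|
| No flex | $\theta=1$ | $n^{-1/2}$ | at most $n^{-1/2}$ |
| Flex, identifiable | $0<\theta\le1/2$ | $n^{-\theta/2}$ | $n^{-\theta}$ |
| Not identifiable | $\theta=0$ | $1$ | $1$ |

In the middle row, one spare dimension costs exactly a square root. Any further fixed number of spare dimensions affects only the constant.

Theorem 3 also yields a test of the constraints of Zhang and Wang (2022), which rejects when no pair in $\mathcal C_n$ satisfies them. Its level is at most $\delta$. The constraints force $n^{-2}\mathbf 1^\top S\mathbf 1$ and $n^{-2}\operatorname{tr}(JLJS)$ to vanish. At the truth, these quantities tend to $\|\mathbb E_\mu\alpha\|^2$ and $2\|\operatorname{Cov}_\mu(\beta,\alpha)\|_F^2$. On $\Theta_n(r)$ they differ from their true values by $O(\rho(L,S))$, since $|s_{ij}|\le C$ and $|l_{ij}|\le2C$ there. Hence the power tends to one whenever $\theta>0$ and either limit is nonzero.

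## 4 Signed Stochastic Block Models

Suppose $\beta$ takes $m$ affinely independent values, so that $K_1=m-1$, and each community has a positive proportion of nodes with $\alpha=0$. Then $\mu$ is anchored, so the decomposition is identifiable for any anomaly distribution allowed by Condition A2.

**Example 1.** Suppose one community has no anomalous node. The other $m-1$ centers lie in a hyperplane, so $\theta=1/2$ by Corollary 1(d). The optimal rate is $n^{-1/4}$ when $r>K$, and $n^{-1/2}$ when $r=K$. Comparison with Corollary 1(c) shows that removing the anomalies from one community makes separation harder.

To see why, take $\mathcal Z=\{(0,0),(0,1),(0,-1),(1,0)\}$, whose balance flat is the first axis. Tilting this axis about the origin by an angle $t$ changes the anomaly effects between the two communities by order $t$. It changes the squared distances to the axis only by order $t^2$. A spare coordinate can hide this change until $t^2$ reaches order $n^{-1/2}$.

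**Example 2.** Let $K_2=1$. A flex has $D_1=0$, because it vanishes at the points without anomaly. An affine function takes arbitrary values at the $m$ centers. A flex therefore amounts to numbers $D_2\ge0$ and $c_1,\dots,c_m$, not all zero, with $D_2\alpha=c_l$ for every nonzero anomaly value $\alpha$ in community $l$. It follows that $\theta=1$ exactly when every community has anomalous nodes and some community has two distinct nonzero anomaly values. Otherwise $\theta=1/2$.

## 5 Discussion

The distance form of the balance structure is usually enough to distinguish it from a Gram matrix. The quadrics through the support of the embedding vectors decide whether this is possible and at what rate. When $\theta=0$, additional assumptions are indeed needed.

Our rates concern a fixed $\mu$, dense networks and known intercepts. They do not cover the regime $a_n\to0$ of Zhang and Wang (2022), although Lemma 1 does. The lower bounds refer to the full space $\Theta_n(r)$, so correct prior knowledge of sparsity or orthogonality may improve on them. Two questions remain open here. Our upper and lower bounds do not meet when $\theta=1$ and $r=K$. We also have no efficient algorithm for computing $\mathcal C_n$, or for attaining the faster rate available when $r=K$.

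## Appendix

Throughout, $a\lesssim b$ means $a\le cb$ for a constant $c$, and $n$ is large whenever Condition A2 is used. By (1), $JM^*J=JZZ^\top J$, that is,
$$
u^\top M^*v=(Z^\top u)^\top(Z^\top v)\qquad\text{for }u,v\perp\mathbf 1.\tag{6}
$$
Since $\bar Z^\top\bar Z/n\to\int\bar z\bar z^\top d\mu\succ0$, all singular values of $\bar Z$ and of $JZ$ are of order $\sqrt n$. We also use $\operatorname{rank}(M)\le\operatorname{rank}(JMJ)+2$, and write $g_0=\min_{|x|\le C}g'(x)>0$.

### A. Auxiliary results

We use four published facts.

**(F1)** If a symmetric $n\times n$ matrix $X$ has independent centered entries on and above the diagonal, each bounded by $b$ in absolute value, then $\|X\|\le cb(\sqrt n+t)$ with probability at least $1-4e^{-t^2}$, where $c$ is universal (Vershynin, 2018, Corollary 4.4.8).

**(F2)** For $U,X\in\mathbb R^{n\times K}$ with $\sigma_K(X)>0$, some orthogonal $O$ satisfies $\|U-XO\|_F\le2\|UU^\top-XX^\top\|_F/\sigma_K(X)$ (Tu et al., 2016, Lemma 5.4).

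**(F3)** A real function defined by a first order formula in polynomial inequalities is semialgebraic. A positive semialgebraic function on $(0,1]$ is asymptotic at zero to $c\epsilon^\theta$, with $c>0$ and $\theta$ rational (Basu et al., 2006, Chapters 2 and 3).

**(F4)** A polynomial $X$ of degree two in independent uniform signs satisfies $\|X\|_{L^k}\le(k-1)\|X\|_{L^2}$ for $k\ge2$ (O'Donnell, 2014, Theorem 9.21). If $\mathbb EX=0$, expanding the exponential gives $\mathbb Ee^X\le1+\sum_{k\ge2}(e\|X\|_{L^2})^k$.

Let $V_k\subset\mathbb R^n$ be the space of vectors $(\phi(z_1),\dots,\phi(z_n))^\top$, where $\phi$ is a polynomial of degree at most $k$. Put $H^*=H(M^*)$.

**Lemma 2.** *Suppose Condition A2 holds and $n$ is large.*

*(a) Every polynomial $\phi$ of degree at most three satisfies $\max_{\mathcal Z}|\phi|\lesssim n^{-1}\sum_i|\phi(z_i)|$.*

*(b) The entries of any unit vector in $V_3$ are $O(n^{-1/2})$.*

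*(c) The matrix $H^*$ is positive semidefinite with range $V_3$, and its nonzero eigenvalues are bounded away from zero.*

*Proof.* The restrictions of these polynomials to $\mathcal Z$ form a finite dimensional space. Both $\max_{\mathcal Z}|\phi|$ and $\int|\phi|\,d\mu$ are norms on it, because $\mathcal Z$ is the support of $\mu$. The maps $\phi\mapsto n^{-1}\sum_i|\phi(z_i)|$ are 1-Lipschitz in the first norm and converge pointwise to the second. They therefore converge uniformly on the unit sphere, which proves (a).

If $\phi$ represents a unit vector $u\in V_3$, then (a) and the Cauchy–Schwarz inequality give $\max_{\mathcal Z}|\phi|\lesssim n^{-1/2}$. This proves (b).

By (6) and the multinomial theorem, $H^*=\Phi\Phi^\top/n$. The columns of $\Phi$ are the monomials of degree at most three in the centered points, multiplied by fixed positive constants. Hence the range is $V_3$. By finite dimensionality, the polynomial $\phi$ above can be chosen with coefficients $O(n^{-1/2})$, and this persists after a bounded translation. Thus $u=\Phi a$ with $\|a\|\lesssim n^{-1/2}$. Now $1=u^\top\Phi a\le\|\Phi^\top u\|\|a\|$ gives $u^\top H^*u\gtrsim1$. ∎

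### B. Identifiability and the exponent

**Proof of Lemma 1.** Sufficiency follows from (3). Conversely, suppose $L+S=M^*$. If $\bar Z^\top v=0$, then (6) gives $v^\top Lv+v^\top Sv=0$. Both terms are nonnegative by (2), so $Sv=0$. Since $\bar Z$ has full column rank, $S=\bar ZQ\bar Z^\top$ for a unique $Q\succeq0$. Then
$$
0\preceq JLJ=JZ(I_K-\underline Q)Z^\top J,
$$
and $JZ$ has full column rank, so $\underline Q\preceq I_K$. Comparing diagonals gives $Q[z_i]=m^*_{ii}=Q^*[z_i]$, and then (3) gives $L=L(Z,Q)$.

For the last claim, consider the $\binom{K+2}2$ monomials of degree at most two. The determinant of their values at $\binom{K+2}2$ points is a nonzero polynomial in those points. Outside its zero set, the points affinely span $\mathbb R^K$ and the equations force $Q=Q^*$. ∎

**Proof of Theorem 1.** The set in the definition of $\omega(\epsilon)$ is compact, since $Q\succeq0$ and $\operatorname{tr}(Q\int\bar z\bar z^\top d\mu)$ is bounded on it. Adding $\epsilon$ to the $(0,0)$ entry of $Q^*$ shows that $\omega(\epsilon)\ge\epsilon$.

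Choose a finite $\mathcal Z_0\subset\mathcal Z$ whose matrices $\bar z\bar z^\top$ span the same space as those of $\mathcal Z$. The seminorms $\|\cdot\|_{\mathcal Z_0}$ and $\|\cdot\|_{\mathcal Z}$ have the same kernel and are therefore equivalent. The modulus $\omega_0$ of $\mathcal Z_0$ thus satisfies $\omega_0(\epsilon/c)\le\omega(\epsilon)\le\omega_0(\epsilon)$. Applying (F3) to $\omega_0$ gives $\omega(\epsilon)\asymp\epsilon^\theta$ with $\theta$ rational. Since $\epsilon\le\omega(\epsilon)\le\omega(1)$, we have $\theta\in[0,1]$.

*Part (a).* By compactness, $\omega(\epsilon)\to\omega(0)$ as $\epsilon\downarrow0$. Hence $\theta>0$ exactly when $\omega(0)=0$. By Lemma 2(a), for large $n$ a quadratic polynomial vanishes on $\mathcal Z$ if it vanishes at every $z_i$. The claim now follows from Lemma 1.

*Part (b).* The matrices (5) form a closed cone. If there is no flex, compactness of its unit sphere gives $\|D\|_F\lesssim\|D\|_{\mathcal Z}$ on the cone, so $\theta=1$.

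Otherwise take a flex with $\|D\|_F=1$. For $0<t\le1/4$, set
$$
Q_t=\begin{pmatrix}tD_1+2t^2I&tW\\tW^\top&I-tD_2-2t^2I\end{pmatrix}=Q^*+tD+O(t^2).
$$
In each of $Q_t$ and $I-Q_t$, one diagonal block dominates $2t^2I$, the other dominates $I/2$, and the off-diagonal block has norm at most $t$. Both matrices are thus positive semidefinite, so $Q_t\in\mathcal Q_K$. For small $t$, we have $\|Q_t-Q^*\|_{\mathcal Z}\lesssim t^2$ and $\|Q_t-Q^*\|_F\ge t/2$. Hence $\theta\le1/2$.

*Part (c).* Take first $K_1=K_2=1$. The grid $\{-1,0,1\}^2$ lies on no conic and has $\theta=1$. The set $\{-1,1\}^2$ has $\theta=0$, as $Q=\operatorname{diag}(0,1,0)$ shows.

Write any remaining value as $p/q$, with integers $p\ge3$ and $q\ge2p$ that need not be coprime. Let $K_1=K_2=N=q-p+1$, and denote the standard basis of $\mathbb R^N$ by $e_p,\dots,e_q$. Let $\mathcal Z$ consist of the points $z=(a+b,a-b)$ for the following pairs $(a,b)$:

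1. $(v,0)$ and $(0,v)$, for $v\in\{-1,0,1\}^N$;
2. $(e_j,e_k)$ for $j\ne k$, except when $k=j+2$ or $\{j,k\}=\{p,2p\}$;
3. $(e_{j-1}+e_j,\ e_j-e_{j+1})$, for $p<j<q$;
4. $(e_p,\ e_{2p}-e_p)$ and $(e_{2p}+e_p,\ e_p)$;
5. $(e_q,e_q)$.

The first family affinely spans $\mathbb R^{2N}$. For a square matrix $G$ with symmetric part $G_s$ and antisymmetric part $G_a$, let $D(G)$ have zero row and column $0$ and
$$
\underline{D(G)}=\begin{pmatrix}G_s&-G_a\\-G_a^\top&-G_s\end{pmatrix}.
$$
Then $D(G)[z]=4a^\top Gb$. This vanishes on families 2–4 exactly when
$$
G_{j-1,j+1}=G_{jj}\ \ (p<j<q),\qquad G_{p,2p}=-G_{2p,p}=G_{pp},
$$
and all other off-diagonal entries are zero. Call such a matrix *patterned*. It is determined by its diagonal.

We first bound $\omega$ from above. Let $Q\in\mathcal Q_K$ satisfy $\|Q-Q^*\|_{\mathcal Z}\le\epsilon\le1$, and view $(Q-Q^*)[z]$ as a polynomial in $(a,b)$. By family 1, all its coefficients except those of the products $a_jb_k$ are $O(\epsilon)$. Families 2–5 then give
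$$
Q=Q^*+D(G)+O(\epsilon)
$$
for a bounded patterned $G$ with $G_{qq}=O(\epsilon)$. Choose a constant $c$ such that $Q^*+D(G)+c\epsilon I\succeq\epsilon I$, and put $x_j=G_{jj}+c\epsilon\ge\epsilon$. Since $(G_s)_{j-1,j+1}=G_{jj}/2$ and $(G_a)_{2p,p}=-G_{pp}$, the principal minors of order two give
$$
x_j^2\lesssim x_{j-1}x_{j+1}\ \ (p<j<q),\qquad x_p^2\lesssim x_{2p}.
$$
The first inequality makes $\log x_j+c'j^2$ convex in $j$ for some constant $c'$. Together with $x_q\lesssim\epsilon$, this yields
$$
x_j\lesssim x_p^{(q-j)/(q-p)}\,\epsilon^{(j-p)/(q-p)},\qquad p\le j\le q.
$$
Taking $j=2p$ and using $x_p^2\lesssim x_{2p}$ gives $x_p\lesssim\epsilon^{p/q}$. Substituting back gives $x_j\lesssim\epsilon^{j/q}$ for every $j$. Hence $\omega(\epsilon)\lesssim\epsilon^{p/q}$.

For the reverse bound, take the patterned matrix with $G_{jj}=\kappa t^j$, where $0<t\le1$, and let $\Gamma$ be its diagonal part. The matrix $\Gamma^{-1/2}G_s\Gamma^{-1/2}$ is the identity plus half the adjacency matrix of two disjoint paths. It is positive definite and does not depend on $t$ or $\kappa$. Also $(G_a)_{jk}^2\le\kappa G_{kk}$ for all $j,k$, so
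$$
G_aG_a^\top=G_a^\top G_a\preceq N^2\kappa\,\Gamma .
$$
For a small fixed $\kappa$, it follows that $2G_a^\top G_a\preceq G_s\preceq I/2$. Taking Schur complements shows that $Q^*+D(G)\in\mathcal Q_K$. Finally, $\|D(G)\|_{\mathcal Z}=4\kappa t^q$ and $\|D(G)\|_F\ge\kappa t^p$. Thus $\theta=p/q$. ∎

**Proof of Corollary 1.** Part (a) follows from Theorem 1(b). For the other parts, write $z=(x,\alpha)$, so that a matrix (5) satisfies
$$
D[z]=\bar x^\top D_1\bar x+2\bar x^\top W\alpha-\alpha^\top D_2\alpha .
$$
For (b), let $D=Q-Q^*$ with $Q\in\mathcal Q_K$ and $\|D\|_{\mathcal Z}\le\epsilon\le1$. The vectors $\bar x$ of the points with $\alpha=0$ span $\mathbb R^{K_1+1}$, and $D_1\succeq0$, so $\|D_1\|\lesssim\epsilon$. Since $Q\succeq0$ and $I-D_2\preceq I$, this gives $\|W\|\lesssim\sqrt\epsilon$. Hence $\alpha^\top D_2\alpha\lesssim\sqrt\epsilon$ on $\mathcal Z$. These vectors $\alpha$ span $\mathbb R^{K_2}$, so $\|D_2\|\lesssim\sqrt\epsilon$. Thus $\theta\ge1/2$, and Theorem 1(b) applies.

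For (c), any flex has $D_1=0$ by anchoring. Integrating $D[z]=0$ gives $\mathbb E_\mu\alpha^\top D_2\alpha=0$, so $D_2=0$. Since $\mathcal Z$ is a product set, $W=0$ as well. Hence no flex exists.

For (d), choose $w\ne0$ with $w^\top\bar x=0$ whenever $\alpha\ne0$. Take $D_1=0$, $D_2=0$, and every column of $W$ equal to $w$. This is a flex, so (b) gives $\theta=1/2$. ∎

### C. Upper bounds

**Proof of Theorem 2.** By (F1), $\|E(M^*)\|\le\lambda/2$ with probability at least $1-4e^{-n}$. We work on this event.

For Step 1 we follow Negahban and Wainwright (2011). Let $\Delta=\widetilde M-M^*$, let $P$ project onto the kernel of $M^*$, and put $\Delta_2=P\Delta P$ and $\Delta_1=\Delta-\Delta_2$. Then $\operatorname{rank}(\Delta_1)\le2K+4$, $\|\Delta_1\|_F\le\|\Delta\|_F$, and $\|\widetilde M\|_*\ge\|M^*\|_*+\|\Delta_2\|_*-\|\Delta_1\|_*$. Optimality of $\widetilde M$ and the bound $\psi''\ge g_0$ give
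$$
g_0\sum_{i\ne j}\Delta_{ij}^2+\lambda\|\Delta_2\|_*\le3\lambda\|\Delta_1\|_*\lesssim\sqrt n\,\|\Delta\|_F .
$$
Since $\sum_i\Delta_{ii}^2\le4C^2n$, we obtain $\|\Delta\|_F\lesssim\sqrt n$. Consequently
$$
\sum_i|\Delta_{ii}|\le\|\Delta\|_*\le4\|\Delta_1\|_*\lesssim\sqrt n.\tag{7}
$$

For Step 2, the matrix $JM^*J$ has $K$ eigenvalues of order $n$, and the others vanish. By Weyl's inequality, $\widehat K=K$ and $\widehat Z\widehat Z^\top$ is a best rank $K$ approximation of $J\widetilde MJ$. Hence $\|\widehat Z\widehat Z^\top-JZZ^\top J\|_F\le2\|\Delta\|_F$. By (F2), after a rigid motion of the $\widehat z_i$,
$$
\sum_i\|\widehat z_i-z_i\|^2\lesssim1.\tag{8}
$$
A rigid motion reparametrizes $\mathcal Q_K$ bijectively and leaves the output of Step 3 unchanged, so we may assume (8). The Cauchy–Schwarz inequality then gives, for every symmetric $Q$,
$$
\sum_i|Q[\widehat z_i]-Q[z_i]|\lesssim\sqrt n\,\|Q\|.\tag{9}
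$$

For Step 3, recall that $m_{ii}^*=Q^*[z_i]$. By (7) and (9), the objective at $Q^*$ is $O(\sqrt n)$. The same holds at $\widehat Q$, so (7) gives
$$
\sum_i|\widehat Q[\widehat z_i]-Q^*[z_i]|\lesssim\sqrt n .
$$
In particular $\sum_i\widehat Q[\widehat z_i]\lesssim n$. The smallest singular value of $(\mathbf 1,\widehat Z)$ is of order $\sqrt n$ by (8), and $\widehat Q\succeq0$, so $\|\widehat Q\|\lesssim1$. Now (9) and Lemma 2(a) give $\|\widehat Q-Q^*\|_{\mathcal Z}\lesssim n^{-1/2}$. By Theorem 1, $\|\widehat Q-Q^*\|_F\lesssim n^{-\theta/2}$. Finally,
$$
|\widehat l_{ij}-l^*_{ij}|+|\widehat s_{ij}-s^*_{ij}|\lesssim\|\widehat Q-Q^*\|+\|\widehat z_i-z_i\|+\|\widehat z_j-z_j\|,
$$
and (8) completes the proof. ∎

Theorem 3 rests on the following deterministic stability result, in which the competing pair is an arbitrary element of the model.

**Lemma 3.** *Suppose Conditions A1 and A2 hold. Let $(L,S)\in\Theta_n(r)$, $M=L+S$ and $\Delta=M-M^*$. Assume that, for a constant $c_1$,*
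$$
\|\Delta\|_*\le c_1\sqrt n,\qquad|u^\top\Delta v|\le c_1\|u\|\|v\|\quad\text{for all }u,v\in V_3.\tag{10}
$$
*Then $\rho(L,S)\lesssim\epsilon_n^\theta+n^{-1/2}$, uniformly over such pairs.*

*Proof.* Let $U=\bar Z(\bar Z^\top\bar Z)^{-1}$ have columns $u_0,\dots,u_K$, and put $\underline U=(u_1,\dots,u_K)$. Then $\|U\|\lesssim n^{-1/2}$, $\mathbf 1^\top\underline U=0$ and $Z^\top\underline U=I_K$. The matrix $\Pi=U\bar Z^\top$ is the orthogonal projection onto $V_1$. Put $\Pi'=I_n-\Pi$. By (6) and (10),
$$
\Pi'M\Pi'=\Pi'\Delta\Pi',\qquad\Pi'M\underline U=\Pi'\Delta\underline U,\qquad\underline U^\top M\underline U=I_K+O(n^{-1}).\tag{11}
$$
By (2), both $\Pi'L\Pi'$ and $\Pi'S\Pi'$ lie between $0$ and $\Pi'M\Pi'$ in the semidefinite order.

*Step 1: the extra dimensions are small.* We claim that
$$
\operatorname{tr}(\Pi'M\Pi')\lesssim n\epsilon_n,\qquad v^\top Mv\lesssim n\epsilon_n^2\|v\|^2\quad\text{for }v\in V_3\cap V_1^\perp.\tag{12}
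$$
If $r>K$, this is immediate from (10) and (11). If $r=K$, the matrix $(\underline U,\Pi')^\top M(\underline U,\Pi')$ has rank at most $K$, because the columns of $(\underline U,\Pi')$ are orthogonal to $\mathbf 1$. Its leading $K\times K$ block is invertible, so the Schur complement vanishes:
$$
\Pi'M\Pi'=\Pi'\Delta\underline U\,(\underline U^\top M\underline U)^{-1}\,\underline U^\top\Delta\Pi'.
$$
The trace is $O(\|\Delta\|_F^2/n)=O(1)$. For $v\in V_3\cap V_1^\perp$, we get $v^\top Mv\lesssim\|\underline U^\top\Delta v\|^2\lesssim\|v\|^2/n$. This proves (12).

*Step 2: the diagonal is nearly matched.* Let $Q=U^\top SU\succeq0$, so that $\Pi S\Pi=\bar ZQ\bar Z^\top$. We have $\|S\|\le\operatorname{tr}(M)\le Cn$, and hence $\|Q\|\lesssim1$. Let $b=\|Q-Q^*\|_{\mathcal Z}$, and let $\Lambda$ be diagonal with entries $(Q-Q^*)[z_i]$. The matrices $S-S^*$ and $\Delta$ have the same diagonal, so Lemma 2(a) gives
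$$
nb^2\lesssim\operatorname{tr}(\Lambda^2)=\operatorname{tr}\{\Lambda(\Pi S\Pi-S^*)\}=\operatorname{tr}(\Lambda\Delta)-\operatorname{tr}(\Lambda\Pi'S\Pi')-2\operatorname{tr}(\Lambda\Pi'S\Pi).\tag{13}
$$
We show that each term on the right is $O(bn\epsilon_n)$.

The symmetric matrix $\Lambda-\Pi'\Lambda\Pi'=\Pi\Lambda+\Lambda\Pi-\Pi\Lambda\Pi$ has norm at most $2b$. Its range lies in $V_3$, whose dimension is bounded. By (10), its inner product with $\Delta$ is $O(b)$. By (11) and (12), $|\operatorname{tr}(\Pi'\Lambda\Pi'\Delta)|\lesssim bn\epsilon_n$. As $n\epsilon_n\ge1$, this handles the first term. The second term is at most $b\operatorname{tr}(\Pi'M\Pi')$ in absolute value.

For the third term, take an orthonormal basis $o_0,\dots,o_K$ of $V_1$. The vectors $v_k=\Pi'\Lambda o_k$ lie in $V_3\cap V_1^\perp$ and have norm at most $b$. By (12),
$$
|\operatorname{tr}(\Lambda\Pi'S\Pi)|\le\sum_k|v_k^\top So_k|\le\sum_k(v_k^\top Mv_k)^{1/2}\|S\|^{1/2}\lesssim bn\epsilon_n .
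$$
Thus (13) gives $b\lesssim\epsilon_n$.

*Step 3: the main block.* By (2) and (11),
$$
0\preceq\underline U^\top L\underline U=I_K-\underline Q+O(n^{-1}).\tag{14}
$$
Hence $Q/(1+c/n)\in\mathcal Q_K$ for a constant $c$. This matrix differs from $Q$ by $O(n^{-1})$, and $n^{-1}\le\epsilon_n$. Step 2 and Theorem 1 therefore give $\|Q-Q^*\|_F\lesssim\epsilon_n^\theta$. It follows that $\|\Pi S\Pi-S^*\|_F\lesssim n\epsilon_n^\theta$.

*Step 4: the mixed block.* For $k\le K_1$ we have $Q^*_{kk}=0$, so
$$
\|\Pi'Su_k\|^2\le\|\Pi'S\Pi'\|\,Q_{kk}\lesssim n\epsilon_n^{1+\theta}\le n\epsilon_n^{2\theta}.
$$
For $k>K_1$ we have $Q^*_{kk}=1$, so (14) gives $u_k^\top Lu_k\lesssim\epsilon_n^\theta$. Since $L$ is positive semidefinite on $\mathbf 1^\perp$, the same argument gives $\|\Pi'Lu_k\|^2\lesssim n\epsilon_n^{2\theta}$. By (11), $\Pi'Su_k=\Pi'\Delta u_k-\Pi'Lu_k$, and $\|\Delta u_k\|\lesssim1$. Therefore
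$$
\|\Pi'S\Pi\|_F\le\|\Pi'SU\|_F\|\bar Z\|\lesssim n\epsilon_n^\theta+\sqrt n .
$$
Combining this with Step 3 and $\|\Pi'S\Pi'\|_F\lesssim n\epsilon_n$ gives $\|S-S^*\|_F\lesssim n\epsilon_n^\theta+\sqrt n$. The same bound holds for $L-L^*=\Delta-(S-S^*)$. ∎

**Proof of Theorem 3.** Suppose the data are generated by any $M$ with $\|M\|_{\max}\le C$. The entries of $E(M)$ and $R=R(M)$ above the diagonal are independent, centered and uniformly bounded. The matrix $H=H(M)$, with columns $h_i$, satisfies $\|H\|_F\le(1+4C)^3$. Since $HRH=\sum_{i<j}R_{ij}(h_ih_j^\top+h_jh_i^\top)$,
$$
\mathbb E\|HRH\|_F^2\le2\|H\|_F^4\max_{i<j}\mathbb ER_{ij}^2 .
$$
By (F1) and Markov's inequality, (4) holds with probability at least $1-\delta$ for a suitable $\tau$. This proves honesty.

Now let the data be generated by $M^*$. Let $T$ have zero diagonal and off-diagonal entries
$$
T_{ij}=\{y_{ij}-g(m_{ij}^*)\}\,g''(m_{ij}^*)/g'(m_{ij}^*)^2 .
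$$
For any $\delta'>0$ there is $\tau'\ge\tau$ such that, with probability at least $1-\delta'$, the matrix $M^*$ satisfies (4) with $\tau'$ in place of $\tau$, and $\|T\|\le\tau'\sqrt n$. By Lemma 3, it suffices to verify (10) on this event for every $(L,S)\in\mathcal C_n$.

Put $M=L+S$ and $\Delta=M-M^*$. As $\operatorname{rank}(\Delta)\le2r+4$,
$$
g_0(\|\Delta\|_F^2-4C^2n)\le\operatorname{tr}[\{E(M^*)-E(M)\}\Delta]\le2\tau'\sqrt n\,\|\Delta\|_*\lesssim\sqrt n\,\|\Delta\|_F .
$$
Hence $\|\Delta\|_F$ and $\|\Delta\|_*$ are $O(\sqrt n)$, which is the first part of (10).

It follows that $\|H(M)-H^*\|_F\lesssim\|\Delta\|_F/n\lesssim n^{-1/2}$. The last two inequalities in (4) then give $\|H^*R(M)H^*\|_F\lesssim1$. Let $u,v\in V_3$ be unit vectors. By Lemma 2(c), both $u^\top R(M)v$ and $u^\top R(M^*)v$ are $O(1)$. Taylor expansion of $x\mapsto\{y_{ij}-g(x)\}/g'(x)$ at $m^*_{ij}$ gives
$$
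R(M^*)_{ij}-R(M)_{ij}=\Delta_{ij}+T_{ij}\Delta_{ij}+O(\Delta_{ij}^2),\qquad i\ne j .
$$
By Lemma 2(b),
$$
\Big|\sum_{i,j}u_iv_jT_{ij}\Delta_{ij}\Big|\le\|\operatorname{diag}(u)\,T\operatorname{diag}(v)\|\,\|\Delta\|_*\lesssim n^{-1}\|T\|\|\Delta\|_*\lesssim1 .
$$
Likewise $\sum_{i,j}|u_iv_j|\Delta_{ij}^2\lesssim\|\Delta\|_F^2/n\lesssim1$, and $\sum_i|u_iv_i\Delta_{ii}|\le2C$. Hence $|u^\top\Delta v|\lesssim1$, which is the second part of (10). ∎

### D. Lower bounds

**Proof of Theorem 4.** Let $\epsilon=\kappa\epsilon_n$, where $\kappa\in(0,1/2]$ is a small constant, and let $Q$ attain $\omega(\epsilon)$. Denote the law of the network under $M^*$ by $P^*$. We construct finitely many pairs in $\Theta_n(r)$ with a common second component $S'$ such that

- their sums are within $\epsilon_n$ of $M^*$ in every entry;
- $\|S'-S^*\|_F\gtrsim n\,\omega(\epsilon)\gtrsim n\epsilon_n^\theta$;
- the uniform mixture $\bar P$ of their laws is within $\delta$ of $P^*$ in total variation.

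By Condition A1, the probabilities $p(t\mid x)$ are bounded away from zero and have bounded first and second derivatives on $[-C,C]$. In the chi-square bounds below, constants do not depend on $\kappa$.

*The case $r=K$.* Use the single pair $(L(Z,Q),S(Z,Q))$. By (3), its sum $M$ satisfies $JMJ=JM^*J$ and $\|M-M^*\|_{\max}\le\epsilon$, so the pair belongs to $\Theta_n(K)$. Moreover,
$$
\|S(Z,Q)-S^*\|_F\ge\sigma_{K+1}^2(\bar Z)\,\|Q-Q^*\|_F\gtrsim n\,\omega(\epsilon).\tag{15}
$$
Each edge has chi-square divergence $O(\epsilon^2)$, so $1+\chi^2(\bar P,P^*)\le\exp(cn^2\epsilon^2)=\exp(c\kappa^2)$.

*The case $r>K$.* Let $Q'\in\mathcal Q_K$ be obtained by adding $\epsilon$ to $Q_{00}$. Since $Q_{00}\ge0=Q^*_{00}$, we have $\|Q'-Q^*\|_F\ge\omega(\epsilon)$. Hence $S'=S(Z,Q')$ satisfies the lower bound in (15). The numbers $(Q'-Q^*)[z_i]$ lie in $[0,2\epsilon]$, and we write them as $w_i^2$ with $w_i\ge0$. For $\xi\in\{-1,1\}^n$, define
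$$
l^\xi_{ij}=L(Z,Q')_{ij}-\tfrac12(\xi_iw_i-\xi_jw_j)^2 .
$$
This appends one balance coordinate, so $L^\xi\in\mathcal L_n$. The added row effects cancel those created by the change from $Q^*$ to $Q'$, and (3) gives
$$
l^\xi_{ij}+s'_{ij}=m^*_{ij}+\xi_i\xi_jw_iw_j .
$$
The perturbation has rank at most one and entries at most $2\epsilon\le\epsilon_n$ in absolute value. Thus $(L^\xi,S')\in\Theta_n(K+1)\subset\Theta_n(r)$.

We bound the divergence of the mixture by the second moment method for spiked matrices (see Perry et al., 2018). Splitting into odd and even parts in $s\in\{-1,1\}$, write
$$
p(t\mid m_{ij}^*+sw_iw_j)-p(t\mid m_{ij}^*)=s\,\eta_{ij}(t)+\zeta_{ij}(t),
$$
where $\eta_{ij}(t)=O(\epsilon)$ and $\zeta_{ij}(t)=O(\epsilon^2)$, and each sums to zero over $t$. For independent uniform sign vectors $\xi$ and $\xi'$, it follows that
$$
1+\chi^2(\bar P,P^*)=\mathbb E\prod_{i<j}\big\{1+a_{ij}\xi_i\xi_i'\xi_j\xi_j'+b_{ij}(\xi_i\xi_j+\xi_i'\xi_j')+c_{ij}\big\},
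$$
with deterministic coefficients $a_{ij}=O(\epsilon^2)$, $b_{ij}=O(\epsilon^3)$ and $c_{ij}=O(\epsilon^4)$. Each factor is the expectation of a product of two likelihood ratios, and is therefore nonnegative.

Put $X_a=\sum_{i<j}a_{ij}\xi_i\xi_j$ and $X_b=\sum_{i<j}b_{ij}\xi_i\xi_j$. The products $\xi_i\xi_i'$ are again independent uniform signs. The bound $1+x\le e^x$ and Hölder's inequality give
$$
1+\chi^2(\bar P,P^*)\le\exp\Big(\sum_{i<j}c_{ij}\Big)\big(\mathbb Ee^{3X_a}\big)^{1/3}\big(\mathbb Ee^{3X_b}\big)^{2/3}.
$$
The quantities $\sum_{i<j}c_{ij}$, $\mathbb EX_a^2$ and $\mathbb EX_b^2$ are all $O(n^2\epsilon^4)=O(\kappa^4)$. By (F4), $\chi^2(\bar P,P^*)=O(\kappa^4)$ for small $\kappa$.

In both cases, a sufficiently small $\kappa$ makes the total variation distance at most $\delta$.

For (a), consider the event that an honest set contains a pair with second component $S'$. It has probability at least $1-\delta$ under $\bar P$, and so at least $1-2\delta$ under $P^*$. The set also contains $(L^*,S^*)$ with probability at least $1-\delta$ under $P^*$. Both occur with probability at least $1-3\delta$.

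For (b), let $h=\|S'-S^*\|_F/2$. The events $\{\|\check S-S^*\|_F<h\}$ and $\{\|\check S-S'\|_F<h\}$ are disjoint, so
$$
P^*(\|\check S-S^*\|_F\ge h)+\bar P(\|\check S-S'\|_F\ge h)\ge1-\delta>2/3 .
$$
The error is therefore at least $h$ with probability at least $1/3$, either under $P^*$ or under one component of $\bar P$. ∎

## References

Basu, S., Pollack, R., and Roy, M.-F. (2006). *Algorithms in Real Algebraic Geometry*, 2nd edition. Springer.

Cai, T. T. and Low, M. G. (2004). An adaptation theory for nonparametric confidence intervals. *The Annals of Statistics*, 32:1805–1840.

Candès, E. J., Li, X., Ma, Y., and Wright, J. (2011). Robust principal component analysis? *Journal of the ACM*, 58(3):1–37.

Chandrasekaran, V., Sanghavi, S., Parrilo, P. A., and Willsky, A. S. (2011). Rank-sparsity incoherence for matrix decomposition. *SIAM Journal on Optimization*, 21:572–596.

Chen, Y., Chen, Y., and Zhang, H. (2026). Model-based learning of latent Euclidean embedding from relational data. arXiv:2611.00765.

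Connelly, R. (2005). Generic global rigidity. *Discrete & Computational Geometry*, 33:549–563.

Connelly, R. and Whiteley, W. (1996). Second-order rigidity and prestress stability for tensegrity frameworks. *SIAM Journal on Discrete Mathematics*, 9:453–491.

Davis, J. A. (1967). Clustering and structural balance in graphs. *Human Relations*, 20:181–187.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II. *The Annals of Statistics*, 19:633–667.

Heider, F. (1946). Attitudes and cognitive organization. *The Journal of Psychology*, 21:107–112.

Hoff, P. D., Raftery, A. E., and Handcock, M. S. (2002). Latent space approaches to social network analysis. *Journal of the American Statistical Association*, 97:1090–1098.

Ma, Z., Ma, Z., and Yuan, H. (2020). Universal latent space model fitting for large networks with edge covariates. *Journal of Machine Learning Research*, 21(4):1–67.

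Negahban, S. and Wainwright, M. J. (2011). Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *The Annals of Statistics*, 39:1069–1097.

O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.

Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018). Optimality and sub-optimality of PCA I: Spiked random matrix models. *The Annals of Statistics*, 46:2416–2451.

Schönemann, P. H. (1970). On metric multidimensional unfolding. *Psychometrika*, 35:349–366.

Sturm, J. F. (2000). Error bounds for linear matrix inequalities. *SIAM Journal on Optimization*, 10:1228–1248.

Taing, R. and Levin, K. (2026). On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.

Tang, W. and Zhu, J. (2023). Population-level balance in signed networks. arXiv:2309.00193.

Tu, S., Boczar, R., Simchowitz, M., Soltanolkotabi, M., and Recht, B. (2016). Low-rank solutions of linear matrix equations via Procrustes flow. In *International Conference on Machine Learning*, pages 964–973. Full version: arXiv:1507.03566.

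Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yan, H. and Levin, K. (2025). Estimating multiple weighted networks with node-sparse differences and shared low-rank structure. arXiv:2506.15915.

Zhang, H. and Wang, J. (2022). Signed network embedding with application to simultaneous detection of communities and anomalies. arXiv:2207.09324.
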